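# Preference Completion with Unbounded Scores: The Limits of Nuclear-Norm and Low-Rank Fitting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study collaborative ranking from pairwise comparisons that follow a Bradley–Terry–Luce model with a rank-$r$ score matrix. Park, Neeman, Zhang, Sanghavi and Dhillon showed that, for bounded scores, a nuclear-norm program learns from about $r$ comparisons per user. We ask how much of this guarantee follows from the rank alone, and give two unconditional answers:

*(a)* The nuclear-norm ball with parameter $\lambda$ approximates rank-$r$ preferences at the worst-case rate $\lambda^{-1/(2r-2)}$, and this exponent is exact for every $r\ge3$. With the hinge loss, the best-tuned program therefore needs $\varepsilon^{-\Theta(r)}$ comparisons per user to reach excess risk $\varepsilon$.

*(b)* Constraining the rank does not help. Already for $r=4$, every estimator with output of bounded rank has constant excess risk with order $d^{1/3}$ comparisons per user among $d$ items. Without a restriction on the output, $r\,\mathrm{poly}(1/\varepsilon)\log d$ comparisons per user suffice.

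## 1 Introduction

The problem in this paper is to predict how each user would compare two items, given a few comparisons from every user. The answers are governed by a users × items score matrix of rank $r$. Park et al. [1] fit a matrix in a nuclear-norm ball with parameter $\lambda$. They prove that about $\lambda\log^2 d$ comparisons per user suffice to compete with the best matrix in the ball. They read $\lambda$ as a stand-in for $r$, which is justified when the scores are bounded.

Bounded scores mean that no user is ever nearly sure of an answer. One might expect this restriction to be removable, because near-certain answers can be described about as well by much smaller scores, and the fitted matrix is free to use those. We show that shrinking the scores can destroy the low-rank structure, and we determine the cost.

**Our contributions:** We examine both estimators of [1], in the model and the risk of that paper.

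**(a)** *The exact exponent for the convex relaxation.* For fixed $r\ge3$, approximating all rank-$r$ models within $\varepsilon$ takes $\lambda=\varepsilon^{-(2r-2)}$, up to logarithms (Theorems 3.1 and 3.2). Accuracy of order $r^{-1/4}$ already takes $\lambda>2^r$. We deduce bounds on the sample complexity of the program (Corollary 3.3). We also show that it puts items in the wrong order (Theorem 3.4).

**(b)** *A lower bound for every factored method.* An information-theoretic argument covers all estimators with low-rank output, whatever their running time (Theorem 4.1). Passing each user's scores through her own link function removes the obstruction (Proposition 4.2).

All our examples exploit one feature: some items are far more polarizing than others. Multiplying an item's vector by a large positive number does not change who likes it, but it changes how the item compares with others.

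### 1.1 Related Work

**Low-rank models for comparisons.** Besides [1], nuclear-norm estimators were analyzed by Lu and Negahban [2] and by Negahban et al. [3], with guarantees that depend on a bound on the scores. The lower bound in [1] concerns a truth inside the ball. Ours concern a low-rank truth outside it. User-specific monotone links appear in [4, 5].

**Dimension and margin.** Low dimension does not imply large margin [6, 7], even in dimension three [8]. Those results require every entry to be represented correctly, so they do not bound an average loss under uniform sampling. The closest work on average loss is that of Kamath, Montasser and Srebro [9]. They use Haussler's packing theorem [10] to bound approximate margin complexity exponentially in the VC dimension. Our upper bound refines that idea by chaining, as in discrepancy theory [11]. Our lower bound shows that, for comparisons, the resulting exponent is attained by linear scores.

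**Lower-bound techniques.** The Fourier analysis of an integer inner-product matrix is in the spirit of [8]. Bounded test functions with no low-frequency part are standard in $L_1$ approximation; see [12]. Forcing growth from one block to the next goes back to Beigel [13]. Appendix D uses the polynomial argument of Nisan and Szegedy [14].

**Proper and improper learning.** Improper predictors can beat proper ones in agnostic logistic regression [15, 16]. In Theorem 4.1 the model is well specified, and the estimator may choose its own features in a dimension much larger than $r$.

## 2 Empirical Risk Minimization (ERM)

There are $d_1$ users and $d_2$ items. Put $\sigma(z)=1/(1+e^{-z})$. The answer $Y_{ijk}\in\{\pm1\}$ equals $1$ with probability $\sigma(X^*_{ij}-X^*_{ik})$. Each triple enters the sample $\Omega$ independently with probability $n/d_2^2$, so a user makes $n$ comparisons on average. As in [1], the risk is

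$$R(X)=\mathbb E_{i,j,k}\,\mathbb E\,\mathcal L\big(Y_{ijk}(X_{ij}-X_{ik})\big),$$

with independent uniform indices. We write $R_i$ for the risk of user $i$. The empirical loss is the sum of the losses over $\Omega$.

The loss $\mathcal L$ is the hinge $(1-z)_+$ or the logistic loss $\log(1+e^{-z})$. For the latter, $R(X)-R(X^*)$ is the average Kullback–Leibler divergence between true and predicted answers. Theorems 3.2 and 4.1 also hold for the squared hinge used by the AltSVM algorithm of [1]. All three losses are convex and satisfy

$$\mathcal L(z)\ge(-z)_+,\qquad \mathcal L(z)\ge\tfrac14\ \text{ for } z\le\tfrac12. \tag{1}$$

For $d_1\times d_2$ matrices we use the normalized quantities

$$\langle\Psi,X\rangle=\mathbb E_{i,j}\Psi_{ij}X_{ij},\qquad \nu(X)=\frac{\|X\|_*}{\sqrt{d_1d_2}},\qquad \|\Psi\|=\frac{\|\Psi\|_{\rm op}}{\sqrt{d_1d_2}}.$$

Repeating all rows, or all columns, equally often does not change them. We will use the standard facts

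$$|\langle\Psi,X\rangle|\le\|\Psi\|\,\nu(X),\qquad \mathbb E X_{ij}^2\le\nu(X)^2\le\operatorname{rank}(X)\,\mathbb EX_{ij}^2, \tag{2}$$

$$\nu(X)^2=\min\big\{\mathbb E_i|u_i|^2\,\mathbb E_j|v_j|^2:\ X_{ij}=u_i\cdot v_j\big\}, \tag{3}$$

where the vectors lie in any Hilbert space. By (3), if the columns are split into submatrices $X^s$ holding fractions $p_s$ of them, then

$$\textstyle\sum_s p_s\,\nu(X^s)^2\le\nu(X)^2. \tag{4}$$

The letters $c,C$ denote positive absolute constants, which may change from line to line.

## 3 Convex Relaxation

The convex program of [1] minimizes the empirical loss over $\mathcal B_\lambda=\{X:\nu(X)^2\le\lambda\}$. For $d_1=d_2=d$, uniform sampling and a 1-Lipschitz loss, Theorem 3.1 of [1] gives

$$\mathbb E R(\hat X)\le\min_{X\in\mathcal B_\lambda}R(X)+C\sqrt{\lambda/n}\,\log(2d). \tag{5}$$

To turn this into a statement about rank, one must compare the minimum in (5) with $R(X^*)$.

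### 3.1 Analytic results

We first show that the rank alone does control this gap.

**Theorem 3.1.** *Let $r\ge3$ and $\lambda\ge2$. For every $X^*$ of rank at most $r$, of any size and with any entries,*

$$\min_{X\in\mathcal B_\lambda}R(X)-R(X^*)\le C\,\lambda^{-1/(2r-2)}\log^2\lambda .$$

Our main result is that the exponent cannot be improved.

**Theorem 3.2.** *Let $r\ge3$ and $\lambda\ge1$. There is an integer $d_0\le C^r\lambda^4$ such that, for every multiple $d$ of $d_0$, some $d\times d$ matrix $X^*$ of rank at most $r$ satisfies*

$$\min_{X\in\mathcal B_\lambda}R(X)-R(X^*)\ge c\,r^{-1/4}\lambda^{-1/(2r-2)} .$$

The difficulty in these examples comes from the comparisons. The like/dislike matrix $\operatorname{sign}(X^*)$ can be fitted with average hinge or logistic loss $\varepsilon$ using only $\lambda=O(r/\varepsilon^2)$ (Remark B.3).

A larger $\lambda$ does not rescue the program, because it can memorize the sample once $\lambda$ is of order $n$.

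**Corollary 3.3.** *Let $r,n\ge3$ and $d_1=d_2=d$.*

*(i) With $\lambda=n^{1-1/r}$, every $X^*$ of rank at most $r$ satisfies*

$$\mathbb ER(\hat X)-R(X^*)\le Cn^{-1/(2r)}\big(\log^2n+\log (2d)\big).$$

*(ii) There are $d\le C^rn^4$ and $X^*$ of rank at most $r$ such that, with probability at least $0.9$,*

$$R(\hat X)-R(X^*)\ge c\,r^{-1/4}n^{-1/(2r-2)} .$$

*For the hinge and squared hinge, (ii) holds simultaneously for all $\lambda$, with ties broken by least nuclear norm. It also holds for all positive nuclear-norm penalties in place of the constraint. For the logistic loss it holds for all $\lambda\le n$.*

For fixed $r$, the best-tuned hinge program thus needs between $\varepsilon^{-(2r-2)}$ and $\varepsilon^{-2r}$ comparisons per user, up to logarithms.

#### 3.1.1 Rankings from maximum likelihood estimation

A large risk could in principle come from correct rankings with poorly scaled scores. The next result shows that the rankings themselves can be wrong.

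**Theorem 3.4.** *Use the logistic loss. For every sufficiently large odd $r$ there is a square matrix $X^*$ of rank $r$ and size $d=r^22^r$ with the following property. If $1\le\lambda\le\exp(r^{1/4})$ and $X\in\mathcal B_\lambda$ has $R(X)\le\min_{\mathcal B_\lambda}R+r^{-11}$, then*

$$\Pr_{i,j,k}\big[(X_{ij}-X_{ik})(X^*_{ij}-X^*_{ik})<0\big]\ge r^{-9}.$$

By (5) and Markov's inequality, the constrained maximum likelihood estimate meets the hypothesis with probability at least $0.9$ whenever $n\ge Cr^{24}\lambda$. For $\lambda$ in this range, more data do not remove the errors.

## 4 Non-convex Estimators

AltSVM returns a product $UV^\top$ with a prescribed inner dimension $K$. So does rank-constrained ERM. For $K\ge r$ this class contains $X^*$, so there is no approximation error. However, its good members cannot be found from few comparisons.

**Theorem 4.1.** *Let $r\ge4$ and $K,n\ge1$. There is an integer $d_0\le C_{r,K}\,n^3$ such that the following holds for every multiple $d$ of $d_0$. For every randomized estimator with $d\times d$ output of rank at most $K$, there is an $X^*$ of rank at most $r$ for which, with probability at least $0.9$,*

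$$R(\hat X)-R(X^*)\ge c\,r^{-1/4}K^{-1/(r-3)} .$$

The bound does not decrease with $n$. It is caused by the form of the output, as the following shows.

**Proposition 4.2.** *Let $0<\varepsilon<1/2$ and $d_1=d_2=d\ge2$. If $n\ge Cr\varepsilon^{-7}\log d$, there is an estimator that, for every $X^*$ of rank at most $r$, has $R(\hat X)-R(X^*)\le\varepsilon$ with probability at least $0.9$.*

This estimator searches exhaustively over rank-$r$ orderings and user-specific links. We do not claim that it is efficient.

## 5 Conclusion

Without a bound on the scores, the nuclear-norm parameter that corresponds to rank $r$ is $\varepsilon^{-(2r-2)}$, up to logarithms. Neither a nuclear-norm constraint nor a rank constraint attains the polynomial sample complexity that the model allows. We leave open the gap between the exponents $2r-2$ and $2r$ in Corollary 3.3, and the behavior of the logistic program for $\lambda\gg n$.

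## A Proof of Theorem 3.1

Sort each row of $X^*$ increasingly, breaking ties by index. Let $\rho_i(j)\in(0,1]$ be the position of item $j$ divided by $d_2$. The proof has two steps.

1. We replace each user's scores by a Lipschitz function of $\rho_i$.
2. We round the orderings to a net and bound the nuclear norm by chaining.

**Lemma A.1.** *Let $W\ge3$ be an integer and $B=\log W$. For each user $i$ there is a $BW$-Lipschitz function $F_i$ with $F_i(0)=0$ such that the scores $F_i(\rho_i(j))$ have risk at most $R_i(X^*)+CB/W$.*

*Proof.* Let $x(t)$ be the $\lceil td_2\rceil$-th smallest score of the user, with $x(0)$ the smallest. Put $a_b=x(b/W)$. Define a continuous function $F$ that vanishes on $(-\infty,0]$, is linear on each bin $[(b-1)/W,b/W]$, and increases there by $\min(a_b-a_{b-1},B)$.

Draw $t,t'$ uniformly from $[0,1]$. Pairs in the same bin contribute at most $(1+B)/W$ to the risk of $F$. Otherwise, by symmetry, let $t,t'$ lie in bins $b>b'$, and put

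$$\Delta=x(t)-x(t'),\quad \Delta'=F(t)-F(t'),\quad D=a_{b-1}-a_{b'},\quad D^+=a_b-a_{b'-1}.$$

Then $D\le\Delta\le D^+$ and $\min(D,B)\le\Delta'\le\min(D^+,D+2B)$. The expected loss of predicting a difference $z$ is the 1-Lipschitz function $\ell(z)=\sigma(\Delta)\mathcal L(z)+\sigma(-\Delta)\mathcal L(-z)$. Both losses satisfy $\mathcal L(z)\le e^{-z}$.

If $D\ge B$, then $\ell(\Delta')\le e^{-B}+e^{-D}(1+D+2B)\le CB/W$.

If $D<B$, put $\chi(z)=\min(z,3B)$. Both $\Delta'$ and $\chi(\Delta)$ lie in $[\chi(D),\chi(D^+)]$, and $\ell(\chi(\Delta))\le\ell(\Delta)+\mathcal L(3B)$.

In both cases, therefore,

$$\ell(\Delta')-\ell(\Delta)\le\chi(a_b-a_{b'-1})-\chi(a_{b-1}-a_{b'})+CB/W.$$

For each fixed value of $b+b'$, the $\chi$ terms telescope to at most $3B$. There are at most $2W$ such values, and each pair of bins has weight $2/W^2$. The total excess is at most $CB/W$.

Finally, let $F_i(\rho)$ be the average of $F$ over $[\rho-1/d_2,\rho]$. By convexity of the loss, this averaging does not increase the risk. ∎

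**Nets of orderings.** Write $X^*_{ij}=u_i\cdot v_j$ with vectors in $\mathbb R^r$. The ordering induced by $u$ is determined by the set $\{(j,k):j>k,\ u\cdot(v_j-v_k)\ge0\}$. A nonzero $u$ can be scaled so that one coordinate is $\pm1$. Each of the resulting $2r$ families consists of the nonnegativity sets of an affine space of functions of dimension at most $r-1$. It therefore has VC dimension at most $r-1$.

Haussler's theorem [10] states that a $\delta$-separated family of VC dimension $v$ has at most $e(v+1)(2e/\delta)^v$ members. So the orderings have a $\delta$-net of size $(C/\delta)^{r-1}$, where distance is the fraction of discordant pairs. Two orderings at distance $\delta$ satisfy $\mathbb E_j|\rho(j)-\rho'(j)|\le\delta$.

**Chaining.** Let $W=2^h\ge4$, and fix a $2^{-l}$-net for each $0\le l\le2h$. Let $\rho_i^{2h}$ be the point of the finest net nearest to $\rho_i$. Recursively, let $\rho_i^{l-1}$ be the point of the next coarser net nearest to $\rho_i^l$, with a fixed tie rule. Put $\rho_i^{-1}=0$ and

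$$X_{ij}=F_i(\rho_i^{2h}(j)).$$

The rounding adds at most $2BW\cdot W^{-2}$ to the risk, so $R(X)-R(X^*)\le CB/W$.

The matrix $X$ is the sum over $l$ of the matrices with entries

$$F_i(\rho_i^l(j))-F_i(\rho_i^{l-1}(j))=\int_0^1F_i'(t)\big(\mathbf 1[t\le\rho_i^l(j)]-\mathbf 1[t\le\rho_i^{l-1}(j)]\big)\,dt .$$

Consider the users who share one value of $\rho^l_i$, and let $w$ be their fraction. For them the second factor depends only on $j$. By (3) in $L^2[0,1]$, their rows contribute at most $\sqrt w\,BW\,2^{(1-l)/2}$ to $\nu$. The sum of $\sqrt w$ over all groups is at most $(C2^l)^{(r-1)/2}$. Since $r\ge3$, the sum over $l$ is geometric, and

$$\nu(X)\le (C_1W)^{r-1}\log W$$

for an absolute constant $C_1$.

Take the largest power of two $W\ge4$ for which this is at most $\sqrt\lambda$. Then $B/W\le C\lambda^{-1/(2r-2)}\log^2\lambda$. If no such $W$ exists, then $\lambda^{1/(2r-2)}\le C$ and $X=0$ suffices. ∎

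## B Proof of Theorem 3.2

### B.1 A sketch of the proof

1. We construct a rank-$r$ matrix and a test matrix $\Psi$ of very small spectral norm. The test is concentrated near the places where the entries change sign, and mostly agrees with those signs.
2. We repeat the items at many levels of polarization. A predictor with small risk must place a liked item above all items of lower levels, even if it is only barely liked.
3. The predictor must therefore jump where the sign changes. If it is also nearly orthogonal to $\Psi$, it must be much larger elsewhere. Its scale then grows geometrically with the level, which the norm bound forbids.

Throughout, $\eta=2^{-11}$, and $z_+,z_-\ge0$ are the positive and negative parts of $z$.

### B.2 Construction of a test matrix

Let $Q$ be an integer and $T=\lceil\sqrt{2r}\rceil Q^2$. Index rows by $(a,b)$ and columns by $(x,y)$, where

$$a,x\in\{-Q,\dots,Q\}^{r-2},\qquad b\in\{1,\dots,T\},\qquad y\in\{-3T,\dots,3T\}.$$

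Let $G$ have entries $a\cdot x+b+y$. Its dimensions $N_1,N_2$ are at most $(CQ)^r$, and every row contains a zero. Its rank is at most $r$, even after adding a constant to each row and each column.

**Lemma B.1.** *Let $r\ge3$, and let $Q$ exceed an absolute constant. There are a number $\beta\in[1/N_2,1]$ with $c\le\beta\sqrt r\,Q\le C$, and a matrix $\Psi$ with entries in $[-1,1]$ that vanishes where $G$ does, such that*

$$\|\Psi\|\le\beta\,(C/Q)^{(r-2)/2},$$

*and every row of the entrywise product $\phi=\operatorname{sign}(G)\Psi$ satisfies $\mathbb E_j\phi_+=\beta$ and $\mathbb E_j\phi_-\le\eta\beta$.*

*Proof.* We first fix a nonzero, odd, real Schwartz function $\psi$ with

$$|\psi|\le1,\qquad \operatorname{supp}\hat\psi\subset\{c\le|\xi|\le1\},\qquad \int_0^\infty\psi_-\le\frac\eta4\int_0^\infty\psi_+ .$$

To obtain it, take a nonzero, odd, smooth, compactly supported $f$ that is nonnegative on $(0,\infty)$. Take an even real Schwartz function $q$ whose Fourier transform has compact support and equals $1$ near $0$. Put $q_t(z)=q(z/t)/t$. As $t\to0$, we have $f*q_t\to f$ in $L^1$. Also $f*q_{1/t}\to0$ in $L^1$, because $\int f=0$. So $f*(q_t-q_{1/t})$ works for small $t$, after dilation and scaling.

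Put $H=3Q$ and $\Psi=\psi(G/H)$ entrywise.

*Row averages.* Let $P=\sum_{|z|\le T}(\operatorname{sign}(z)\psi(z/H))_+$, summed over integers. By convergence of Riemann sums, for large $Q$ we have $cQ\le P\le CQ$ and

$$\textstyle\sum_{z\in\mathbb Z}(\operatorname{sign}(z)\psi(z/H))_-\le\eta P/2.$$

Fix a row. By Chebyshev's inequality, $|a\cdot x|\le T$ for at least half of the $x$. For those $x$, the entry of $G$ takes every integer value in $[-T,T]$ as $y$ varies. For any $x$, it takes each value at most once. With $\beta=P/(2(6T+1))$, this gives $\mathbb E_j\phi_+\ge\beta$ and $\mathbb E_j\phi_-\le\eta\beta$. The stated bounds on $\beta$ follow from those on $P$.

*Spectral norm.* Write $e(z)=e^{2\pi\mathrm iz}$. Fourier inversion gives

$$\Psi_{(a,b),(x,y)}=\int_{c/H\le|\omega|\le1/H}H\hat\psi(H\omega)\,e(\omega b)\,e(\omega\,a\cdot x)\,e(\omega y)\,d\omega .$$

Let $E_\omega$ be the matrix $(e(\omega\,a\cdot x))_{a,x}$. Pair $\Psi$ with two unit vectors, and apply Cauchy–Schwarz and Parseval's identity in $b$ and in $y$. This yields $\|\Psi\|_{\rm op}\le H\|\hat\psi\|_\infty\sup_\omega\|E_\omega\|_{\rm op}$, with the supremum over the range of integration.

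The large sieve [17] states that if the points $\alpha_a$ are $\delta$-separated modulo $1$, and $x$ runs over $N$ consecutive integers, then $(e(\alpha_ax))$ has squared operator norm at most $N+1/\delta$. The points $\omega a$ with $a\in\{-Q,\dots,Q\}$ are $|\omega|$-separated. As $E_\omega$ is an $(r-2)$-fold tensor power, $\|E_\omega\|_{\rm op}\le(CQ)^{(r-2)/2}$. Dividing by $\sqrt{N_1N_2}\ge Q^{r-2}T$ proves the norm bound.

Finally, scale each row down so that $\mathbb E_j\phi_+=\beta$. This does not increase the norm. ∎

### B.3 Construction of the scores

The construction will also serve for Theorem 4.1. Its parameters are $Q$, an odd integer $L\ge1$ and an integer $J\ge1$. Let $d$ be a multiple of

$$d_0=2^{L+22}N_1N_2J.$$

Repeat the rows of $G$ equally often to obtain $d$ users, and give user $i$ a value $\theta_i\in[J]$. Make $J$ copies of each column, tagged by $z\in[J]$. Repeat the tagged columns equally often to obtain $d/2^{L+2}$ columns. Repeat $\Psi$ in the same way, and put

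$$A_{ij}=G_{ij}+\frac{\theta_i-z_j+1/2}{J},\qquad S=\operatorname{sign}(A).$$

The matrix $A$ has rank at most $r$ and no zero entries. Moreover, $S=\operatorname{sign}(G)$ wherever $\Psi\ne0$.

The $d$ items are the triples $(j,\pm,s)$, where $s\in[2^{L+1}]$ is the *level*. Their scores are

$$X^*_{i,(j,\pm,s)}=\pm\,\Gamma^s\tau_jA_{ij}.$$

The numbers $\tau_j\in[1,2]$ are linearly independent over $\mathbb Q$, which rules out ties within a level. Clearly $X^*$ has rank at most $r$. We take $\Gamma$ so large that, for every choice of $\theta$:

- in each row, a score of higher level has larger absolute value;
- with probability at least $0.99$, all answers about distinct items agree with the order of $X^*$;
- $R(X^*)\le2/d\le2^{-19}\sqrt\beta$.

The last condition can be met because only the pairs of identical items contribute as $\Gamma\to\infty$.

For any $d\times d$ matrix $X$, define

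$$Z^s_{ij}=\tfrac12\big(X_{i,(j,+,s)}-X_{i,(j,-,s)}\big).$$

For a fixed user $i$, write $y_s(j)=S_{ij}Z^s_{ij}$. Call level $s$ *good* for her if some function $\phi_s$ with values in $[-1,1]$ satisfies

$$\mathbb E_j(\phi_s)_+\ge\beta/2,\qquad \mathbb E_j(\phi_s)_-\le\eta\beta,\qquad \mathbb E_j\phi_sy_s\le\eta\beta\,\mathbb E_j|y_s|+\sqrt\beta. \tag{6}$$

**Lemma B.2.** *Suppose that $R_i(X)\le2^{-16}\sqrt\beta$ and that at least half of the levels are good for user $i$. Then some level has $\mathbb E_j|y_s|\ge16^L$, and some level has $\Pr_j[y_s(j)\le0]\le4^{-L}$.*

*Proof.* Exchanging $(j,+,s)$ with $(j,-,s)$ and negating all predicted scores preserves $R_i$. By convexity, we may therefore assume $X_{i,(j,\pm,s)}=\pm Z^s_{ij}$.

Choose $2^L$ good levels. Split them, in increasing order, into blocks $I_0,\dots,I_L$ of sizes $2^{L-1},2^{L-2},\dots,1,1$. Block $I_t$ holds a fraction $p_t\ge2^{-t-2}$ of the items. Let $\xi_t=y_s(j)$ for uniform $s\in I_t$ and uniform $j$, independently for different $t$. Put

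$$M_t=\mathbb E|\xi_t|,\qquad v_t=\mathbb E\big(|\xi_{t-1}|-\xi_t\big)_+ .$$

*The first block is spread out.* By Markov's inequality in $I_0$, at least $1/8$ of all items have predicted scores in $[-2M_0,2M_0]$. This range splits into at most $8M_0+1$ intervals of length at most $1/2$. By (1), a pair within one interval has loss at least $1/4$. Cauchy–Schwarz gives $R_i\ge1/(256(8M_0+1))$, and hence

$$M_0\ge16/\sqrt\beta. \tag{7}$$

*The violations $v_t$ are small.* For $s\in I_t$, the item $(j,S_{ij},s)$ has predicted score $y_s(j)$. It is truly preferred to both items $(k,\pm,s')$ with $s'\in I_{t-1}$, and one of these has predicted score $|y_{s'}(k)|$. Counting both orders, such pairs form a fraction $p_tp_{t-1}/2$ of all pairs. Each is answered in the true direction with probability at least $1/2$. By (1), $R_i\ge p_tp_{t-1}v_t/4$, so

$$v_t\le2^{-11}4^t\sqrt\beta. \tag{8}$$

*The scale grows.* Let $1\le t<L$, and let $\phi=\phi_s(j)$ for the pair $(s,j)$ that defines $\xi_t$. Pointwise,

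$$\xi_t\ge|\xi_{t-1}|-(|\xi_{t-1}|-\xi_t)_+,\qquad |\xi_t|\le|\xi_{t+1}|+(|\xi_t|-\xi_{t+1})_+ .$$

By independence and (6), these give

$$\mathbb E\phi_+\xi_t\ge\tfrac\beta2M_{t-1}-v_t,\qquad \mathbb E\phi_-\xi_t\le\eta\beta M_{t+1}+v_{t+1},\qquad M_t\le M_{t+1}+v_{t+1}.$$

Also $\mathbb E\phi\,\xi_t\le\eta\beta M_t+\sqrt\beta$ by (6). Combining these four inequalities and using (8),

$$\tfrac\beta2M_{t-1}\le2\eta\beta M_{t+1}+v_t+2v_{t+1}+\sqrt\beta\le2\eta\beta M_{t+1}+4^t\sqrt\beta .$$

If $M_{t-1}\ge16^t/\sqrt\beta$, the last term is at most $\beta M_{t-1}/4$. In that case $M_{t+1}\ge M_{t-1}/(8\eta)=256M_{t-1}$. Starting from (7), induction gives $M_t\ge16^{t+1}/\sqrt\beta$ for all even $t<L$.

The blocks $I_{L-1}$ and $I_L$ are single levels. The first has $M_{L-1}\ge16^L$. For the second, independence gives $\Pr[\xi_L\le0]\,M_{L-1}\le v_L\le4^L$. ∎

We will apply the lemma through the following consequence of Markov's inequality.

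$(\ast)$ *If $R(X)\le2^{-18}\sqrt\beta$ and at most $1/8$ of the pairs $(i,s)$ are not good, then Lemma B.2 applies to at least half of the users.*

Indeed, each of its two hypotheses fails for at most a quarter of them.

### B.4 Completing the proof

Take $J=1$, and let $L$ be the least odd integer with $8^L>4\sqrt\lambda$. Lemma B.1 gives $\|\Psi\|^2/\beta\le(C/Q)^{r-1}$. So $Q=\lceil C\lambda^{1/(r-1)}\rceil$, with $C$ large, ensures

$$\|\Psi\|\sqrt\lambda\le\sqrt\beta/8.$$

With these choices, $d_0\le C^r\lambda^4$.

Suppose that $X\in\mathcal B_\lambda$ has $R(X)\le2^{-18}\sqrt\beta$. By (4) and the triangle inequality, $\mathbb E_s\nu(Z^s)\le\sqrt\lambda$. Changing the signs of rows does not change $\nu$, so (2) gives

$$\mathbb E_{i,s}\big|\mathbb E_j\Psi_{ij}Z^s_{ij}\big|\le\sqrt\beta/8.$$

Thus $\phi_s(j)=S_{ij}\Psi_{ij}$ satisfies (6) for all but $1/8$ of the pairs $(i,s)$. By $(\ast)$, half of the users have a level with $\mathbb E_j|Z^s_{ij}|\ge16^L$. Consequently

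$$\sqrt\lambda\ge\mathbb E_{i,s,j}|Z^s_{ij}|\ge\frac12\cdot\frac{16^L}{2^{L+1}}=\frac{8^L}4,$$

a contradiction. Every $X\in\mathcal B_\lambda$ therefore has

$$R(X)-R(X^*)\ge2^{-19}\sqrt\beta\ge c\,r^{-1/4}\lambda^{-1/(2r-2)}.\qquad∎$$

**Remark B.3.** In this instance $A=G+1/2$. The matrix with entries $\pm A_{ij}/(\varepsilon T)$ has the same signs as $X^*$. It has rank at most $r$ and mean square $O(\varepsilon^{-2})$, so $\nu^2=O(r/\varepsilon^2)$ by (2). Each half-integer makes up at most a fraction $1/(6T)$ of the entries of $A$. Its average hinge or logistic loss on the signs is therefore at most $\frac1{6T}\sum_{z\in\mathbb Z+1/2}e^{-|z|/(\varepsilon T)}\le\varepsilon/3$.

## C Proof of Corollary 3.3

Part (i) follows by adding (5) and Theorem 3.1.

For (ii), use the instance of Theorem 3.2 for the ball $\mathcal B_{C_2n}$, where $C_2$ is a large constant. Let $d$ be the least multiple of $d_0$ with $d\ge n^4$. The logistic case is immediate. For the other losses we show that $\hat X\in\mathcal B_{C_2n}$.

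Define a matrix $X$ row by row. Let user $i$ have $n_i$ comparisons. If they involve $2n_i$ distinct items, give score $1$ to the truly preferred item of each pair. Otherwise, number the items involved $1,2,\dots$ in their true order. Set all remaining scores to zero.

Given $n_i$, the second case has probability at most $Cn_i^2/d$. Hence

$$\textstyle\mathbb E\sum_jX_{ij}^2\le n+C\,\mathbb En_i^5/d\le Cn .$$

Since $\operatorname{rank}X\le d$, (2) gives $\mathbb E\nu(X)^2\le Cn$. With probability at least $0.9$, therefore, $X\in\mathcal B_{C_2n}$ and all answers follow the true order.

On that event, $X$ has zero loss on every observed pair of distinct items, so it minimizes the empirical loss over all matrices. No penalized solution and no least-norm constrained solution can then have a larger nuclear norm than $X$. ∎

## D Proof of Theorem 3.4

The users are the vectors $u\in\{\pm1\}^r$, each repeated $r^2$ times. The items are the pairs $(w,s)$ with $w\in\{\pm1\}^r$ and $0\le s\le r$. Those of level $s=0$ are repeated $r^2-r$ times. Put $X^*_{u,(w,s)}=(2r)^{s+1}\,u\cdot w$.

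The risk and the ball are convex. They are invariant under permuting copies, under applying a signed permutation to $u$ and $w$ together, and under $X_{u,\cdot}\mapsto-X_{-u,\cdot}$. By averaging, some minimizer has the form $X^\circ_{u,(w,s)}=f_s(u\cdot w)$, with each $f_s$ odd.

Let $\mathcal G$ be the set of odd integers of absolute value at most $h=\sqrt{2r\log r}$. Hoeffding's inequality gives $\Pr[u\cdot w\notin\mathcal G]\le2/r$. By Stirling's formula, each value in $\mathcal G$ has probability at least $r^{-2}$ for large $r$. Put

$$M_s=\max_{g\in\mathcal G}f_s(g)=\max_{g\in\mathcal G}|f_s(g)|,\qquad m_s=\min_{g\in\mathcal G,\ g>0}f_s(g).$$

**Step 1: $M_0\ge4/r$.** The matrix $u\cdot w/r$ lies in $\mathcal B_1$ by (3). Its score differences $\Delta$ satisfy $\mathbb E\Delta^2=2/r$. They also satisfy $\mathbb E[Y\Delta]\ge c/\sqrt r$, since all but a fraction $2/r$ of the pairs lie in level $0$. As $\mathcal L(z)\le\log2-z/2+z^2/8$, we get $R(X^\circ)\le\log2-c/\sqrt r$.

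On the other hand, $\mathcal L(z)\ge\log2-z/2$ gives $R(X^\circ)\ge(1-6/r)(\log2-M_0)$. The claim follows for large $r$.

**Step 2: $m_s\le M_s/4+1/r$.** Consider $f(z)=f_s(\sum_tz_t)$ on $\{\pm1\}^r$. The normalized singular values of the level-$s$ submatrix are the absolute Fourier coefficients of $f$. By (4),

$$\textstyle\sum_{I\subseteq[r]}|\hat f(I)|\le r\sqrt\lambda. \tag{9}$$

Let $D=\lceil r^{1/4}\rceil$. The coefficients depend only on $|I|$, so the part of $f$ with $D<|I|<r-D$ has mean square at most $r^2\lambda/\binom rD$. On $\mathcal G$, this part is therefore bounded by $\zeta=r^2\sqrt{\lambda/\binom rD}$. For large $r$ we have $\zeta\le1/(2r)$.

When $g=\sum_tz_t\equiv1\pmod 4$, the parity $\prod_tz_t$ is constant. On these points the rest of $f$ is a polynomial $p(g)$ of degree at most $D$. It is bounded by $M_s+\zeta$ on a progression of step $4$ that spans an interval of length at least $h$. On that interval,

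$$\|p'\|_\infty\le2D^2\|p\|_\infty/h,\qquad \|p\|_\infty\le M_s+\zeta+2\|p'\|_\infty,$$

the first being Markov's inequality for polynomials. Since $D^2/h\to0$, we get $\|p'\|_\infty\le(M_s+\zeta)/8$ for large $r$. Hence

$$2m_s\le f_s(1)-f_s(-3)\le(M_s+\zeta)/2+2\zeta,$$

which proves the claim.

**Step 3: $X^\circ$ reverses some pairs.** Suppose $m_s\ge M_{s-1}-1/r$ for all $s\ge1$. Steps 1 and 2 then give, inductively, $M_s\ge4(M_{s-1}-2/r)\ge2M_{s-1}$. So $M_r\ge2^r/r$, contradicting (9).

There are thus $s\ge1$ and $g,g'\in\mathcal G$, with $g>0$, such that $f_s(g)<f_{s-1}(g')-1/r$. The triples with these levels and inner products form a fraction at least $r^{-8}$. On all of them, $X^*$ prefers the item of level $s$.

**Step 4: so does every near-minimizer.** Let $\Delta,\Delta^\circ$ be the score differences of $X,X^\circ$. The Bregman divergence of the logistic loss is a Kullback–Leibler divergence. First-order optimality of $X^\circ$ and Pinsker's inequality give

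$$R(X)-R(X^\circ)\ge\mathbb E\,\mathrm{KL}\big(\sigma(\Delta^\circ)\,\|\,\sigma(\Delta)\big)\ge2\,\mathbb E\big(\sigma(\Delta^\circ)-\sigma(\Delta)\big)^2 .$$

On the triples of Step 3, $\Delta\ge0$ implies $\sigma(\Delta)-\sigma(\Delta^\circ)\ge1/(5r)$. If this happened on half of them, the right side would be at least $r^{-10}/25>r^{-11}$. So $X$ reverses a fraction at least $r^{-8}/2\ge r^{-9}$ of all triples. ∎

## E Proof of Theorem 4.1

We use the construction of Section B.3, with the $\theta_i$ independent and uniform in $[J]$. By Lemma B.1, the choice $Q=\lceil CK^{2/(r-3)}\rceil$, with $C$ large, ensures

$$K\sqrt{2/\beta}\;\|\Psi\|\le\eta\beta/8. \tag{10}$$

Let $L$ be the least odd integer with $2^L\ge200(n+1)N_2$, and let $J=\lfloor4^L/(3N_2)\rfloor$. Then $d_0\le C_{r,K}n^3$. We show that a matrix of rank at most $K$ and small risk nearly reveals half of the $\theta_i$, whereas the sample does not.

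**Low rank makes most levels good.** Let $X$ have rank at most $K$. Then so does each $Z^s$. Apply Auerbach's lemma to the row space of $Z^s$, with the norm $\mathbb E_j|\cdot|$. It gives a basis $f_1,f_2,\dots$ of unit vectors in which every coordinate of a vector is bounded in absolute value by that vector's norm.

Let $\mathcal C_s=\{j:\sum_t|f_t(j)|\le2K/\beta\}$. This set omits at most a fraction $\beta/2$ of the columns. Define

$$\tilde Z_{ij}=\mathbf 1[j\in\mathcal C_s]\;Z^s_{ij}\big/\mathbb E_k|Z^s_{ik}|,$$

leaving zero rows unchanged. This matrix has rank at most $K$, entries bounded by $2K/\beta$, and mean absolute value at most $1$. By (2), $\nu(\tilde Z)\le K\sqrt{2/\beta}$. Then (2) and (10) give

$$\mathbb E_i\big|\mathbb E_j\Psi_{ij}\tilde Z_{ij}\big|\le\eta\beta/8.$$

At every level, therefore, $\phi_s(j)=S_{ij}\Psi_{ij}\mathbf 1[j\in\mathcal C_s]$ satisfies (6) for all but $1/8$ of the users.

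**Small risk gives short lists.** Every row of $G$ has a zero. So two different values of $\theta_i$ give rows of $S$ that differ on a fraction at least $1/(N_2J)\ge3\cdot4^{-L}$ of the columns. For each level $s$, at most one value of $\theta_i$ can then satisfy $\Pr_j[S_{ij}Z^s_{ij}\le0]\le4^{-L}$.

Collect these values over all levels. This gives each user a list of at most $2^{L+1}$ candidates, determined by $X$ alone. By $(\ast)$, if $R(X)\le2^{-18}\sqrt\beta$, then at least half of the users have their true $\theta_i$ on their list.

**The sample does not give short lists.** At a cost of $0.01$ in probability, replace the answers about distinct items by the true order. Condition on $\Omega$, the estimator's randomness, the answers about identical items, and all $\theta_{i'}$ with $i'\ne i$.

Each of the $n_i$ answers of user $i$ is now constant or is the sign of an affine function of $\theta_i$. The data therefore take at most $n_i+1$ values as $\theta_i$ varies. Hence the probability that $\theta_i$ is on the list determined by $\hat X$ is at most

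$$\frac{(n+1)2^{L+1}}J\le\frac{8(n+1)N_2}{2^L}\le\frac1{25}.$$

By Markov's inequality, this happens for half of the users with probability at most $2/25$.

So $R(\hat X)>2^{-18}\sqrt\beta$ with probability at least $0.9$, and the same holds for some fixed $\theta$. Finally, $R(X^*)\le2^{-19}\sqrt\beta$ and $\sqrt\beta\ge c\,r^{-1/4}K^{-1/(r-3)}$. ∎

## F Proof of Proposition 4.2

By Lemma A.1, some matrix with entries $F_i(\rho_i(j))$ has excess risk at most $\varepsilon/4$. Here each $F_i$ vanishes at $0$ and is $\Lambda$-Lipschitz, with $\Lambda=C\varepsilon^{-1}\log^2(1/\varepsilon)$. Such functions on $[0,1]$ have an $\varepsilon/8$-net in the supremum norm of size $\exp(C\Lambda/\varepsilon)$.

Any $s$ quadratic polynomials in $k$ variables have at most $(Cs)^k$ sign patterns [18]. Applied to the $d^3$ polynomials $u_i\cdot(v_j-v_k)$, this shows that matrices of rank at most $r$ induce at most $\exp(Crd\log d)$ families of orderings $(\rho_i)$.

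We obtain a class of at most $\exp\big(Cd(r\log d+\Lambda/\varepsilon)\big)$ matrices that does not depend on $X^*$. Its losses are bounded by $1+\Lambda$, and it contains a matrix of excess risk at most $\varepsilon/2$.

By Bernstein's inequality and a union bound, with probability at least $0.9$ the empirical loss divided by $nd$ is within $\varepsilon/4$ of the risk throughout the class, provided

$$n\ge C(\Lambda/\varepsilon)^2(r\log d+\Lambda/\varepsilon).$$

The hypothesis on $n$ implies this. The empirical minimizer over the class then has excess risk at most $\varepsilon$. ∎
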